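# Poisson Matrix Recovery with a Limited Number of Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much light is lost when a nonnegative $d\times d$ matrix of rank $r$ is observed with $m$ photon counters instead of $d^2$. Every physically realizable mask is allowed, and masks may depend on earlier counts. The number of photons needed for a given accuracy grows by the factor
$$\kappa=\min\Big\{\frac{d^2}{m},\ 1+\frac{r}{\log(1+m/d)}\Big\}.$$
The lower bound holds for all $r\ge2$ and all $m$. For bounded entries we match it up to a constant when $r$ and $m/d$ exceed a power of a logarithm, and up to logarithms otherwise. For arbitrary entries we match it up to a constant for all $r$ and $m$, once the photon count is large. Thus a bounded loss requires $\min\{\Theta(d^2),d\,e^{\Theta(r)}\}$ detectors, although there are only about $rd$ parameters. The same factor governs the estimation of low-rank distributions under communication and local privacy constraints.

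## I. Introduction

Photon counters are expensive, so low-light instruments often route many pixels to one detector through a programmable mask. Routers with few packet counters and surveys with few bits per response face the same restriction. The unknown table of intensities often has low rank. One would like to know how many extra counts are needed because the counters are few.

Without physical constraints, order $rd$ linear measurements recover a rank-$r$ matrix stably [1]. Optical masks, however, must be nonnegative and cannot create light. Raginsky et al. [2] analyzed sparse recovery under these constraints, and Cao and Xie [3] extended the analysis to low-rank matrices. Jiang, Raskutti and Willett [4] asked how the number of measurements should be traded against their quality, and answered for sparse vectors and dense restricted-isometry masks. These results concern particular families of masks. With one detector per pixel, optimal or nearly optimal low-rank rates are known [5], [6]. To our knowledge, the best error achievable with $m<d^2$ detectors has remained open.

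The question also arises in distributed estimation, where $m$ is the number of possible messages. For sparse distributions and large samples, about as many messages as parameters suffice for the unconstrained rate [7]. For rank $r$, the lower bounds of [8], [9], applied to an $r\times d$ block, give a loss of at least order $rd/m$. Scanning the pixels loses $d^2/m$. At $m=rd$ this leaves the whole range from $1$ to $d/r$, and the sparse case suggests the answer $1$.

In this paper we show that the loss is $\kappa$, which at $m=rd$ has order $\min\{d/r,\ r/\log r\}$. We use two ideas from [3]. The first is to realize signed measurements of a low-rank matrix by flux-preserving masks. The second is to place a random sign pattern on a constant background, so that the Poisson information is controlled by a quadratic form. We optimize that form over all masks. Two distinctions from ordinary compressed sensing appear: (1) a photon reaches only one detector, so a set of masks acts as a vector quantizer of the singular vectors; (2) beyond $m=d$, extra detectors help only logarithmically, until scanning takes over.

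We also give two algorithms. They borrow the noisy power method [10], randomized range finding [11], unbiased vector quantization as in [12], and Lewis's change of basis [13]. The power method has been studied for adaptive matrix sensing with additive noise in [14], [15], where there is no flux constraint. Here it costs extra logarithms. We remove them by shortening random probe vectors on many disjoint blocks at once. The lower bound follows the Fisher information strategy of [8], with a new estimate for the information.

Section II gives the formulation, Section III the bounds, Section IV the algorithms and Section V examples. Proofs are in the appendices.

We write $|x|$ for the Euclidean norm, and $\|X\|$, $\|X\|_F$, $\|X\|_{1,1}$, $\|X\|_\infty$ for the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. The pseudoinverse is $X^+$, and $\sigma(X)$ is the smallest nonzero singular value. The letters $c,C$ denote positive absolute constants that may change between lines.

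## II. Formulation

### A. Matrix recovery

Let $2\le r\le d$ and $1\le m\le d^2$. For $1\le\alpha\le d^2$, define
$$\mathcal S_r=\{P\in\mathbb R_+^{d\times d}:\|P\|_{1,1}=1,\ \operatorname{rank}P\le r\},\qquad \mathcal S_r(\alpha)=\{P\in\mathcal S_r:\|P\|_\infty\le\alpha/d^2\}.$$
The photon budget is $n\ge3$. A *scheme* consists of a bounded but arbitrary number of frames, followed by an estimator $\widehat P$. In each frame it chooses an exposure $\tau$ and masks $A_1,\dots,A_m$ with
$$[A_l]_{ij}\ge0,\qquad \sum_l[A_l]_{ij}\le1. \tag{1}$$
It then observes independent counts $y_l\sim\mathrm{Poisson}(\tau\langle A_l,P\rangle)$. The exposures sum to at most $n$. Choices may be random and may depend on earlier counts. If they do not depend on the counts, the scheme is *nonadaptive*. The recovery model of [3] has one frame.

**Remark 1.** Our lower bound allows any number of masks per frame, provided that (1) holds and
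$$\sum_l\|A_l\|_\infty\le m. \tag{2}$$

### B. Distribution estimation

Here $n$ pairs $(i,j)$ are drawn independently from $P\in\mathcal S_r$. Each passes through a channel $W(y\mid i,j)$ with discrete output, chosen using public randomness and earlier outputs. A $b$-bit channel has at most $2^b$ outputs. An $\varepsilon$-private channel satisfies $W(y\mid i,j)\le e^\varepsilon W(y\mid i',j')$ for all inputs and outputs.

### C. Relation between the formulations

The matrices $A_y=W(y\mid\cdot)$ satisfy (1). They satisfy (2) with $m=\min\{2^b,d^2\}$ or $m=\min\{e^\varepsilon,d^2\}$, respectively.

## III. Performance Bounds

Throughout, put
$$\ell=\log(nd),\qquad s=1+\frac r{\log(1+m/d)},\qquad \kappa=\min\{d^2/m,\ s\}.$$

### A. Upper bounds

**Theorem 1 (Bounded entries; upper bound).** There is an absolute constant $C_0$ such that, if $\min\{r,m/d\}\ge\ell^{C_0}$, some scheme satisfies
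$$\sup_{P\in\mathcal S_r(\alpha)}d^2\,\mathbb E\|\widehat P-P\|_F^2\le C\alpha\,\frac{rd\,\kappa}{n}.$$
For all other $r$ and $m$, the bound holds with an extra factor $\ell^5$.

No incoherence or singular value condition is needed. The next theorem drops the bound on the entries and the restriction on $r$ and $m$, at the price of a second-order term.

**Theorem 2 (Arbitrary entries; upper bound).** There is a scheme with one round of feedback such that, for every $P\in\mathcal S_r$,
$$\mathbb E\|\widehat P-P\|_{1,1}\le C\sqrt{\frac{rd\,\kappa}{n}}+\frac{C\,rd^3}{mn\,\sigma(P)}.$$

### B. Lower bound

**Theorem 3 (Lower bound).** For every scheme satisfying (1) and (2), there is $P\in\mathcal S_r$ with $1/2\le d^2P_{ij}\le3/2$ such that
$$\mathbb E\|\widehat P-P\|_{1,1}\ge c\min\Big\{\sqrt{\frac{rd\,\kappa}{n}},\ \frac1{\sqrt{\log d}}\Big\}.$$
If $n\ge64d^7$, one can also require $\sigma(P)\ge1/(8d^2)$. For nonadaptive schemes, $\kappa$ may be replaced by $d^2/m$.

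In outline, we attach a random sign vector to each column. When a detector pools many pixels of a row, their sign vectors nearly cancel, however the pixels are chosen. This bounds the Fisher information of every frame, even if the row space of $P$ is known.

Since $\|X\|_{1,1}\le d\|X\|_F$, the three theorems give the following.

**Corollary 1 (Minimax rates).**

1. Fix $\alpha\ge3/2$. If $\min\{r,m/d\}\ge\ell^{C_0}$ and $n\ge rd\kappa\log d$, the minimax value of $d^2\,\mathbb E\|\widehat P-P\|_F^2$ over $\mathcal S_r(\alpha)$ has order $rd\kappa/n$.
2. Let $\sigma_0\le1/(8d^2)$ and $n\ge d^6/\sigma_0^2$. For all $r$ and $m$, the minimax value of $\mathbb E\|\widehat P-P\|_{1,1}$ over $\{P\in\mathcal S_r:\sigma(P)\ge\sigma_0\}$ has order $\sqrt{rd\kappa/n}$.

**Corollary 2 (Communication and privacy).** Theorems 2 and 3, and hence part 2 of Corollary 1, hold for $b$-bit channels with $b\ge1$ and for $\varepsilon$-private channels with $\varepsilon\ge1$. The value of $m$ is given in Section II-C.

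**Remark 2.** For $K\ge2$, we have $\kappa\le K$ exactly when
$$m\ge\min\{d^2/K,\ d(e^{r/(K-1)}-1)\}.$$
Once $r\gg\log d$, a bounded loss therefore requires a constant fraction of $d^2$ detectors, even with feedback.

## IV. Algorithms

Measurements on disjoint sets of pixels can run simultaneously, and their noises are independent. If they need $N>m$ detectors, we run them in $\lceil N/m\rceil$ shifts. *Scanning* gives each pixel its own detector, in $\lceil d^2/m\rceil$ shifts.

### A. Quantizing masks

**Lemma 1.** Let $w_1,\dots,w_d$ be the intensities in one row or column. Let $z_1,\dots,z_d\in\mathbb R^k$ be known, and let $q\ge2$ be an integer. With exposure $\tau$, using only pixels with $z_j\ne0$, one can estimate $\sum_jw_jz_j$ without bias and with mean squared error at most

- (a) $C(1+k/\log q)\,\tau^{-1}\sum_{j:z_j\ne0}w_j$, using $q$ detectors, if all $|z_j|\le1$;
- (b) $C(1+k/\log q)\,\tau^{-1}\sum_j|z_j|^2$, using $Cq\log d$ detectors, if all $w_j\le1$.

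### B. One-step estimator

Lewis's theorem [13] states that every $r$-dimensional subspace of $\mathbb R^d$ is the range of a matrix $F\in\mathbb R^{d\times r}$ whose nonzero rows satisfy $\sum_if_if_i^\top/|f_i|=I_r$. Let $U$ have rows $u_i=f_i/|f_i|$, taking any unit vector when $f_i=0$. We call $(F,U)$ a Lewis pair.

For Theorem 2, spend a third of the budget scanning. Let $P_1$ be the best rank-$r$ approximation to the resulting unbiased estimate. Take Lewis pairs $(F,U)$ and $(G,V)$ for $r$-dimensional spaces containing its column and row spaces. With the remaining two thirds, form unbiased estimates $Z_1$ of $PV$ and $Z_2$ of $P^\top U$. Return
$$\widehat P=Z_1G^\top+FZ_2^\top-FU^\top Z_1G^\top. \tag{3}$$

### C. Shortened probes

The noise in a measured product $Bg$ is proportional to $|g|$. If $B$ has low rank, most of a random $g$ lies in the kernel and contributes only noise. The next lemma removes that part without learning the row space.

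**Lemma 2.** Let $B$ have at most $d'$ rows and columns, $\|B\|\le1$, and rank at most $\rho$, where $1\le\rho\le d'$. For $0<\epsilon\le1/2$, put
$$L=\lceil\log d'\rceil+1,\qquad K=\lceil\epsilon^{-2}\log(L/\epsilon)\rceil,\qquad \nu=\frac{\epsilon^2}{100KL}.$$
Suppose $Bz$ and $B^\top z$ can be observed with conditionally centered noise of covariance at most $(\nu/d')|z|^2I$. From a standard Gaussian $g$, one can use $2KL$ products to compute $x=Hg+e$, where $H$ is deterministic and
$$0\preceq H\preceq I,\qquad \|B(I-H)\|\le\epsilon,\qquad \mathbb E|e|^2\le\epsilon^2\rho,\qquad \mathbb E|x|^2\le5\rho.$$

For Theorem 1 we scan if $\kappa=d^2/m$. Otherwise we use the following algorithm, with parameters given in Appendix B.

**Algorithm 1.**

1. Compute a coarse estimate by noisy power iteration.
2. Find the rows and columns with large residuals, and scan them.
3. Split the remaining pixels into random blocks. Shorten Gaussian probes in all blocks simultaneously.
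4. Multiply the residual by the shortened probes. Then measure its projection onto the span of the products.

## V. Examples

The table lists the order of the loss.

| Detectors $m$ | Nonadaptive | Adaptive |
|---|---|---|
| $1$ | $d^2$ | $rd$ |
| $d$ | $d$ | $r$ |
| $rd$ | $d/r$ | $\min\{d/r,\ r/\log r\}$ |
| $d^2$ | $1$ | $1$ |

For $r=d^{1/4}$ there are about $d^{5/4}$ parameters. Yet the loss has order $d^{1/4}/\log d$ throughout $d^{1.01}\le m\le d^{7/4}$.

The dense masks of [3] have entries $0$ or $1/m$, so the sum in (2) is at most $1$. By Theorem 3 they lose a factor of at least order $d^2$, however many measurements are taken.

## VI. Conclusions

We have identified the photon cost of observing a low-rank matrix with few detectors, optimized over all masks and all uses of feedback. When $r$ or $m/d$ is polylogarithmic and $\sigma(P)$ may be arbitrarily small, our uniform bounds still differ by logarithms. For unbounded entries and for the channels of Section II-B, our upper bound is not uniform in $\sigma(P)$.

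## Appendix A. Proofs for the One-Step Estimator

**Proof of Lemma 1.** Discard the pixels with $z_j=0$. Draw a codebook of independent standard Gaussian vectors $\xi_1,\dots,\xi_q\in\mathbb R^k$, and let $l(j)$ maximize $\langle\xi_l,z_j\rangle$.

The component of $\xi_{l(j)}$ along $z_j$ is the maximum of $q$ standard normals. Its mean $\beta$ is at least $c\sqrt{\log q}$, and its second moment is at most $C\log q$. The orthogonal component is standard Gaussian. Hence
$$\mathbb E\,\xi_{l(j)}=\beta z_j/|z_j|,\qquad \mathbb E|\xi_{l(j)}|^2\le k+C\log q. \tag{4}$$
The mean of an integrable random vector in $\mathbb R^N$ is a convex combination of at most $N+1$ of its values. So (4) holds, for all $j$, as a weighted average over at most $d(k+1)+1$ fixed codebooks.

Give each codebook its share of the exposure, and send pixel $j$ to detector $l(j)$ with transmission $|z_j|$. For every count at detector $l$, add $\xi_l/(\beta\tau)$ to the estimate. Its mean is $\sum_jw_jz_j$, and its total variance is at most $(k+C\log q)\sum_jw_j|z_j|/(\beta^2\tau)$. This proves (a).

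For (b), let $Z^2=\sum_j|z_j|^2$. Round $|z_j|$ up to the nearest number $a_j$ of the form $2^tZ/\sqrt d$ with integer $t\ge0$. There are at most $C\log d$ values, and $\sum_ja_j^2\le5Z^2$. Apply (a) to $z_j/a_j$ on each class, rescale and add. ∎

**Proof of Theorem 2.** A Lewis pair satisfies $U^\top F=I_r$ and $\sum_i|f_i|=r$. Thus $\Pi_1=FU^\top$ and $\Pi_2=GV^\top$ are projections onto the chosen spaces. Cauchy–Schwarz with weights $|f_i|$, or $|f_i||g_j|$, gives
$$\|Fx\|_1\le\sqrt r\,|x|,\qquad \|Gx\|_1\le\sqrt r\,|x|,\qquad \|FXG^\top\|_{1,1}\le r\|X\|_F. \tag{5}$$
Since $|U^\top y|$ and $|V^\top y|$ are at most $\|y\|_1$, both projections have norm at most $\sqrt r$ on $\ell_1$.

Condition on the first stage, and put $N_1=Z_1-PV$ and $N_2=Z_2-P^\top U$. If $\kappa=d^2/m$, obtain $Z_1,Z_2$ by scanning. Otherwise apply Lemma 1(a) to each row or column with $q=\max\{2,\lfloor m/d\rfloor\}$, in $\lceil dq/m\rceil$ shifts. In both cases the rows of $N_1$ are independent and centered. As the rows of $U$ are unit vectors,
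$$\mathbb E\|N_1\|_F^2,\quad \mathbb E\|N_2\|_F^2,\quad \mathbb E\|U^\top N_1\|_F^2\ \le\ C\kappa/n. \tag{6}$$
By (3),
$$\widehat P-P=N_1G^\top+FN_2^\top-FU^\top N_1G^\top-R,\qquad R=(I-\Pi_1)P(I-\Pi_2^\top).$$
By (5), the first three terms have total $\|\cdot\|_{1,1}$ norm at most
$$\sqrt{rd}\,(\|N_1\|_F+\|N_2\|_F)+r\|U^\top N_1\|_F.$$
By (6), this has mean at most $C\sqrt{rd\kappa/n}$.

Put $E=P-P_1$. From $P=PP^+P$ and the choice of the spaces,
$$R=(I-\Pi_1)EP^+E(I-\Pi_2^\top).$$
Hence $\|R\|_{1,1}\le4rd\|E\|_F^2/\sigma(P)$. The scan has mean squared Frobenius error $3\lceil d^2/m\rceil/n$, and rank truncation at most doubles the Frobenius error. So $\mathbb E\|E\|_F^2\le24d^2/(mn)$, which finishes the proof. ∎

## Appendix B. Proofs for Bounded Entries

**Proof of Lemma 2.** Let $S=B^\top B$. Two products give $Sz$ with centered noise of covariance at most $3(\nu/d')|z|^2I$.

Starting from $z_0=x$, apply the noisy version of $I-S$ a total of $K$ times. Then $\mathbb E|z_j|^2\le(1+3\nu)^j|x|^2\le2|x|^2$. The noises are martingale differences, so
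$$x-z_K=\Phi x+\xi,\qquad \Phi=I-(I-S)^K,$$
where $\xi$ is centered with covariance at most $(\gamma/d')|x|^2I$ and $\gamma=6K\nu\le1/(16L)$. Also $0\preceq\Phi\preceq I$ and $\operatorname{rank}\Phi\le\rho$.

Repeat this operation $L$ times from $x_0=g$. We obtain
$$x_t=\Phi^tg+\sum_{j<t}\Phi^{t-1-j}\xi_j,$$
with uncorrelated terms. For $t\ge1$, the numbers $a_t=\mathbb E|x_t|^2$ therefore satisfy
$$a_t\le\rho+\gamma a_{t-1}+\frac{\gamma\rho}{d'}\sum_{j<t-1}a_j. \tag{7}$$
By induction $a_t\le4\rho+\gamma^td'$, because the sum in (7) is then at most $6Ld'$. In particular, $a_{L-1},a_L\le5\rho$.

Take $x=x_L$ and $H=\Phi^L$. The last two terms of (7) bound $\mathbb E|e|^2$ by $11\gamma L\rho\le\epsilon^2\rho$. A singular value $y$ of $B$ contributes at most $y\min\{1,Le^{-Ky^2}\}\le\epsilon$ to $B(I-H)$. ∎

**Proof of Theorem 1.** Put $M=d^2P/\alpha$, whose entries lie in $[0,1]$. Rescale exposure so that a mask $A$ has mean count $\tau\langle A,M\rangle$. The budget becomes $T=\alpha n/d^2\le n$, and the goal is
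$$\mathbb E\|\widehat M-M\|_F^2\le Crd\kappa/T.$$
It suffices to achieve this with exposure $CT$. We clip the output to $[0,1]$, so events of probability $O((nd)^{-4})$ can be ignored. "With high probability" refers to their complements. We use two concentration facts.

*Fact 1.* Let $X_i$ be independent positive semidefinite matrices of dimension at most $2d$, with $\|X_i\|\le R$ and $\Sigma=\sum_i\mathbb EX_i$. With probability at least $1-(nd)^{-8}$,
$$\tfrac12\Sigma-C\ell R\,I\preceq\sum_iX_i\preceq\tfrac32\Sigma+C\ell R\,I.$$
This is the matrix Bernstein inequality [16], applied after conjugation by $(\Sigma+2C\ell RI)^{-1/2}$.

*Fact 2* [17, Theorem 4.9 and Remark 4.11]. Let $N$ be a $d\times d$ matrix with independent centered entries, bounded by $a$ and of variance at most $\mu$. Then $\mathbb P(\|N\|\ge4\sqrt{d\mu}+t)\le2d\,e^{-ct^2/a^2}$.

**The case $\kappa=d^2/m$.** Scanning gives $Y_{ij}\sim\mathrm{Poisson}(\mu M_{ij})$ with $\mu=T/\lceil d^2/m\rceil$. If $d\mu<r$, the trivial bound $d^2$ suffices.

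Otherwise truncate the entries of $Y-\mu M$ at $C(\sqrt{\mu\ell}+\ell)$. With high probability no entry changes, and recentering changes the norm by at most $\sqrt\mu$. Fact 2 gives
$$\|Y-\mu M\|^2\le C(d\mu+\mu\ell^2+\ell^3)\le Cd\mu(1+\ell^3/r).$$
The best rank-$r$ approximation to $Y/\mu$ has squared Frobenius error at most $8r\|Y-\mu M\|^2/\mu^2$. Both claims follow in this case.

**The case $\kappa=s$.** Put $\lambda^2=ds/T$, so the goal is $Cr\lambda^2$. We will use $s\ge r/\ell$ and $s\ge rd/m$.

*Step 1: a coarse estimate.* Let
$$\mathbf M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad \eta^2=\ell^4\lambda^2.$$
For a unit vector $x$, Lemma 1(b) gives $\mathbf Mx+\zeta$, where $\zeta$ is centered with covariance at most $\eta^2I/(2d)$. The exposure is $C(1+\ell d/m)d/\eta^2$.

Maintain an orthogonal projector $\Pi$, initially zero, and let $\Gamma=(I-\Pi)\mathbf M(I-\Pi)$. In one round, draw $x_0$ uniformly from the unit sphere of $\ker\Pi$. For $t<L_0=\lceil\log_2(15\sqrt d)\rceil+1$, let $x_{t+1}$ be the normalization of $\Gamma x_t+(I-\Pi)\zeta_t$. Then add all the $x_t$ to the range of $\Pi$.

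Suppose $\omega=\|\Gamma\|\ge C\sqrt\ell\,\eta$. Let $u$ be a unit eigenvector with eigenvalue $\pm\omega$, and put $a=1/(15\sqrt d)$. We have $|\langle u,x_0\rangle|\ge a$ with probability at least $0.9$. By Markov's inequality, with probability at least $1/2$ this holds together with
$$|\zeta_t|\le\omega/8,\qquad |\langle u,\zeta_t\rangle|\le\omega a/2\qquad\text{for all }t<L_0.$$
If also $|\Gamma x_t|\le\omega/8$ for every $t$, then $|\langle u,x_t\rangle|$ doubles at each step and exceeds one. So some $|\Gamma x_t|$ exceeds $\omega/8$, and the round reduces $\|\Gamma\|_F^2$ by at least $\omega^2/64\ge\|\Gamma\|_F^2/(128r)$. Neither norm of $\Gamma$ ever increases. After $Cr\ell$ rounds, therefore, $\|\Gamma\|\le C\sqrt\ell\,\eta$ with high probability.

Let $X$ be an orthonormal basis for the range of $\Pi$. Measure each column of $\mathbf MX$ independently $C\ell$ times. Keep a copy that lies within $4\eta$ of more than half the copies. With high probability, more than half the copies of each column have error at most $2\eta$, so the kept copy has error at most $6\eta$. The error matrix $N$ then satisfies
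$$NN^\top\preceq\sum_{\text{all copies}}\zeta\zeta^\top\mathbb I\{|\zeta|\le6\eta\}.$$
Since $X$ has at most $2d$ columns, Fact 1 gives $\|N\|^2\le C\ell\eta^2$.

Now $\mathbf M-\Gamma=\mathbf M\Pi+\Pi\mathbf M-\Pi\mathbf M\Pi$, so we have estimated $M$ within $C\sqrt\ell\,\eta$ in spectral norm. Truncating to rank $r$ gives $M_1$ with
$$\|M-M_1\|\le\Lambda,\qquad \Lambda^2=C\ell^5\lambda^2\ge\lambda^2.$$
This step uses $Cr\ell^3$ products and total exposure $CT$. Since $\|M-M_1\|_F^2\le2r\Lambda^2$, it proves the second claim of the theorem.

From now on, $\min\{r,m/d\}\ge\ell^{C_0}$. Put
$$p=\lceil\ell^{C_1}\rceil,\qquad h=\frac{\lambda^2}{Cp^2\ell}.$$
We choose $C_1$ large in Step 3, and then $C_0$ large in terms of $C_1$. Products with $M-M_1$ are measured by subtracting the known part.

*Step 2: heavy rows and columns.* Multiply $M-M_1$ by $C\ell$ independent standard Gaussian vectors, with exposure $Cd/h$ each. Every coordinate then has noise variance at most $10^{-4}h$.

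Flag a row if more than half of its values exceed $0.3\sqrt h$ in magnitude. A single value does so with probability above $0.6$ if the row has squared norm at least $h$. The probability is below $0.1$ if the squared norm is at most $h/100$. Thus, with high probability, all rows of the first kind are flagged and none of the second. Treat the columns likewise.

At most $N_0=400r\Lambda^2/h\le r\ell^{O(1)}$ lines are flagged; we abort otherwise. Scan their pixels with exposure $N_0d/(r\lambda^2)$ each. The total mean squared error on these pixels is at most $r\lambda^2$. The exposure for this step is at most
$$\ell^{O(1)}(1+rd/m)\,d/\lambda^2\le\ell^{O(1)}(1/r+d/m)\,T\le T.$$
Let $\Delta$ be $M-M_1$ with the flagged lines set to zero. It has rank at most $2r$ and norm at most $\Lambda$. Its rows and columns have squared norms at most $h$. It remains to estimate $\Delta$.

*Step 3: short probes.* Assign each row, and each column, independently and uniformly to one of $p$ groups. Write $\Delta_{a\cdot}$, $\Delta_{\cdot b}$ and $\Delta_{ab}$ for the corresponding submatrices. Let $\Pi_\Delta$ project onto the row space of $\Delta$. Let $V$ contain the right singular vectors with singular values at least $\lambda$, and let $V_b$ be its restriction to group $b$. The rows of $V$ have squared norms at most $h/\lambda^2$.

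By Fact 1, with high probability all groups have size at most $d'=2d/p$, and
$$\Delta^\top\Delta\preceq2p\,\Delta_{a\cdot}^\top\Delta_{a\cdot}+\lambda^2\Pi_\Delta, \tag{8}$$
$$\|\Delta_{a\cdot}\|^2,\ \|\Delta_{\cdot b}\|^2\le\frac{2\Lambda^2}p,\qquad \|\Delta_{ab}\|\le\frac{2\Lambda}p,\qquad \|V_b\|^2\le\frac2p. \tag{9}$$
For (8) we conjugated the lower bound of Fact 1 by $\Pi_\Delta$. For $\Delta_{ab}$ we applied Fact 1 again, to the columns of $\Delta_{a\cdot}$.

Let $k$ be the least multiple of $p^2$ above $Cr$. Since $p^2\le r$, we have $k=O(r)$. Give each block $(a,b)$ a set of $k/p^2$ independent standard Gaussian probes supported on column group $b$. Shorten each by Lemma 2 with
$$B=\frac{p\,\Delta_{ab}}{2\Lambda},\qquad \epsilon=\frac\lambda{2\Lambda},\qquad \rho=\min\{2r,d'\}.$$
All blocks run simultaneously, since each row or column needs only $Cp\ell\le m/d$ detectors. One product takes exposure $Cdp/(\nu\Lambda^2)$. The numbers $K$, $L$ and $1/\nu$ are bounded by powers of $\ell$ that do not depend on $C_1$. The total exposure is thus at most
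$$\ell^{C}\,\frac rp\cdot\frac d{\lambda^2}\le\frac{\ell^{C+1}}p\,T\le T$$
when $C_1$ is large.

Let $\Omega$ and $X$ be the $d\times k$ matrices of original and shortened probes. For one probe in block $(a,b)$, (8), (9) and Lemma 2 give
$$\mathbb E|\Delta(x-g)|^2\le2\|\Delta_{\cdot b}(I-H)\|_F^2+2\|\Delta_{\cdot b}\|^2\epsilon^2\rho\le\frac{10r\lambda^2}p+2\lambda^2\sum_{j\in b}[\Pi_\Delta]_{jj}.$$
Each column group has $k/p$ probes, and $\operatorname{tr}\Pi_\Delta\le2r$. Therefore
$$\mathbb E\|\Delta(X-\Omega)\|_F^2\le14kr\lambda^2/p,\qquad \mathbb E\|X\|_F^2\le10rk. \tag{10}$$

*Step 4: range finding.* Apply Lemma 1(b) to every row and column group simultaneously, with exposure $T$, dimension $k/p$ and $q=\lfloor\sqrt{m/d}\rfloor$. This needs $Cpq\ell\le m/d$ detectors per row. It yields $Y=\Delta X+N$. Since $s\ge p$,
$$\mathbb E\|N\|_F^2\le\frac{Cd}{T}\cdot\frac sp\cdot rk=\frac{Ckr\lambda^2}p. \tag{11}$$

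For a unit vector $u$, the quantity $|\Omega^\top Vu|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to $k/p$, and by (9) each is at most $2/p$. It lies within $k/(4p)$ of its mean except with probability $2e^{-ck}$. A union bound over a $1/4$-net of size at most $9^{2r}$ gives, with high probability,
$$V^\top\Omega\Omega^\top V\succeq\frac k{2p}I.$$
Put $W=(V^\top\Omega)^+V^\top$, so that $\|W\|^2\le2p/k$. Put $\Delta_0=\Delta(I-VV^\top)$, so that $\|\Delta_0\|_F^2\le2r\lambda^2$. Then
$$YW-\Delta=-\Delta_0+\big(\Delta_0\Omega+\Delta(X-\Omega)+N\big)W.$$
We have $\mathbb E\|\Delta_0\Omega\|_F^2=(k/p)\|\Delta_0\|_F^2$. Together with (10) and (11), this bounds the mean of $\|YW-\Delta\|_F^2$ on the good event by $Cr\lambda^2$.

Let $Q$ be an orthonormal basis for the range of $Y$. Then $\|\Delta-QQ^\top\Delta\|_F\le\|YW-\Delta\|_F$. Finally, apply Lemma 1(b) to the columns, with exposure $T$ and the same $q$. This estimates $\Delta^\top Q$ with mean squared error at most $Cdsk/T\le Cr\lambda^2$. Add the resulting estimate of $QQ^\top\Delta$ to $M_1$, and use the scan on the flagged pixels. ∎

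## Appendix C. Proof of the Lower Bound

Let $k=\min\{r-1,\max\{1,\lfloor c_0d\rfloor\}\}$ for a small absolute constant $c_0$, so that $k\ge cr$. Put $d_0=\lfloor d/2\rfloor$. Draw $v_1,\dots,v_{d_0}$ independently and uniformly from $\{\pm1\}^k$. Set $v_{d_0+j}=-v_j$, and set $v_d=0$ if $d$ is odd. Let $V$ have rows $v_j$.

**Lemma 3.** With probability at least $1/2$, both of the following hold.

- (a) $\|Vu\|_1\ge cd|u|$ for all $u\in\mathbb R^k$.
- (b) $|V^\top w|^2\le C\big(kx+x^2\log(ed/x)\big)$ whenever $w\in[0,1]^d$ and $\|w\|_1\le x\le d$.

*Proof.* Part (a) is immediate if $k=1$. Otherwise $k\le c_0d$. For unit $u$, the second and fourth moments give $\mathbb E|\langle v_1,u\rangle|\ge1/\sqrt3$. Symmetrization and contraction [18] give
$$\mathbb E\sup_{|u|=1}\Big|\sum_{j\le d_0}\big(|\langle v_j,u\rangle|-\mathbb E|\langle v_j,u\rangle|\big)\Big|\le4\sqrt{d_0k}.$$
So (a) holds with probability at least $3/4$ when $c_0$ is small.

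For (b), let $z$ be the sum of $t$ specified vectors among $v_1,\dots,v_{d_0}$. Then $\mathbb Ee^{|z|^2/(4t)}\le2^{k/2}$. There are at most $(ed/t)^t$ such sums. Except with probability $\sum_{t\ge1}e^{-3t}<1/4$, all of them satisfy
$$|z|^2\le4t\big(k+4t\log(ed/t)\big).$$
For $x\ge1$, each half of $w$ is a convex combination of indicators of sets of size at most $\lceil x\rceil\le2x$, and (b) follows. For $x<1$, use $|V^\top w|^2\le kx^2$. ∎

**Proof of Theorem 3.** Fix $V$ as in Lemma 3. Its columns are orthogonal to the all-ones vector $\mathbf 1$. Let $\Pi$ be the orthogonal projector onto an $(r-1)$-dimensional subspace of $\mathbf 1^\perp$ containing them.

Take a smooth odd function $\psi$ with $0\le\psi'\le1$, $|\psi|\le1/4$, and $\psi(x)=x$ for $|x|\le1/8$. For $\theta\in\mathbb R^{d\times k}$ with rows $\theta_i$, define
$$P^0=\frac{\mathbf 1\mathbf 1^\top+\Pi/4}{d^2},\qquad P_{ij}(\theta)=P^0_{ij}+\frac{\psi(\langle\theta_i,v_j\rangle)}{d^2}.$$
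The entries sum to one and satisfy $1/2\le d^2P_{ij}(\theta)\le3/2$. Let $\mathcal B$ be the event that some $|\langle\theta_i,v_j\rangle|$ exceeds $1/8$. Outside $\mathcal B$,
$$P(\theta)=P^0+\theta V^\top/d^2\in\mathcal S_r.$$

*Information in one frame.* Per unit exposure, the trace of the Fisher information is
$$J=\sum_l\frac{\|\nabla_\theta\langle A_l,P(\theta)\rangle\|_F^2}{\langle A_l,P(\theta)\rangle}, \tag{12}$$
where zero masks are omitted. Let $a_l=\|A_l\|_\infty$. Let $x_{li}$ be the sum of row $i$ of $A_l/a_l$, and put $x_l=\sum_ix_{li}$. By (1) and (2),
$$\sum_la_l\le m,\qquad \sum_la_lx_l\le d^2.$$
The vector $w_{li}$ with coordinates $[A_l]_{ij}\psi'(\langle\theta_i,v_j\rangle)/a_l$ lies in $[0,1]^d$ and has sum at most $x_{li}$. The lower bound on the entries gives
$$J\le\frac2{d^2}\sum_l\frac{a_l}{x_l}\sum_i|V^\top w_{li}|^2. \tag{13}$$
Using $|V^\top w_{li}|^2\le kx_{li}^2$, we get $J\le2k$.

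Next put $\phi(x)=x\log(ed/x)$ for $x\le d$, and $\phi(x)=d$ for $x\ge d$. This function is concave and nondecreasing, with $\phi(0)=0$. Lemma 3(b) and Jensen's inequality give
$$J\le\frac C{d^2}\sum_la_l\big(k+\phi(x_l)\big)\le\frac{Cm}{d^2}\big(k+\phi(d^2/m)\big)\le C\Big(\frac{km}{d^2}+\log(1+m/d)\Big).$$
Combining the two bounds, $J\le Ck/\kappa$.

The scores of successive frames are conditionally centered, and the scheme's own randomness does not depend on $\theta$. The Fisher information $\mathcal I(\theta)$ of the whole experiment therefore has trace at most $Cnk/\kappa$.

*Risk bound.* Give the entries of $\theta$ independent priors with density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$, where
$$\delta^2=\min\Big\{\frac{d\kappa}n,\ \frac{c_1}{k\log d}\Big\}.$$
The van Trees inequality [19] gives, for every estimator $\widehat\theta$,
$$\mathbb E\|\widehat\theta-\theta\|_F^2\ge\frac{(dk)^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+\pi^2dk/\delta^2}\ge c_2\,dk\,\delta^2, \tag{14}$$
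with $c_2$ independent of $c_1$. By Hoeffding's inequality, $\mathbb P(\mathcal B)\le2d^2e^{-1/(128k\delta^2)}$. Choose $c_1$ so that this is at most $\min\{c_2/8,d^{-2}\}$.

Given $\widehat P$, let $\widehat\theta$ minimize $\|\widehat P-P^0-\theta'V^\top/d^2\|_{1,1}$ over $\theta'\in[-\delta,\delta]^{d\times k}$. Then $|\widehat\theta_i-\theta_i|\le2\delta\sqrt k$, so $\mathcal B$ contributes at most $c_2dk\delta^2/2$ to (14). Outside $\mathcal B$, Lemma 3(a) gives
$$2\|\widehat P-P(\theta)\|_{1,1}\ge\frac cd\sum_i|\widehat\theta_i-\theta_i|\ge\frac{c\,\|\widehat\theta-\theta\|_F^2}{2d\delta\sqrt k}.$$
Hence some $\theta$ outside $\mathcal B$ has risk at least $c\delta\sqrt k$, which is the main claim.

The matrix $P^0$ has rank $r$ and $\sigma(P^0)=1/(4d^2)$. If $n\ge64d^7$, then $\|\theta V^\top\|\le\delta dk\le1/8$. Thus $\sigma(P(\theta))\ge1/(8d^2)$.

*Nonadaptive schemes.* The masks are now independent of $V$. For fixed $w$ we have $\mathbb E_V|V^\top w|^2\le2k|w|^2$. So the right side of (13), with $\psi'$ replaced by one, has mean at most $4km/d^2$.

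Average this quantity over the scheme's randomness and over the frames, weighted by exposure. By Markov's inequality, some $V$ satisfies Lemma 3 and has average at most $16km/d^2$. On $\mathcal B$, use $J\le2k$ and $\mathbb P(\mathcal B)\le d^{-2}$. This gives $\mathbb E\operatorname{tr}\mathcal I(\theta)\le Cnkm/d^2$. The preceding argument now applies with $d^2/m$ in place of $\kappa$. ∎

## Appendix D. Proof of Corollary 2

For the lower bound, every $P(\theta)$ above is a probability matrix. The Fisher trace of one channel output is (12) with $A_y=W(y\mid\cdot)$. Appendix C therefore applies unchanged.

For the upper bound, it suffices to reproduce the error of the first scan and the bounds (6). A sample $(i,j)$ is first mapped to one of $N$ symbols. For scanning, the symbol is $(i,j)$ and $N=d^2$. For quantization, it is $(i,l(j))$ and $N=dq$, with a fresh public Gaussian codebook for each sample. Transposed products are treated symmetrically. Each symbol has a decoding matrix with one nonzero row, so multiplication by $U^\top$ preserves its Frobenius norm.

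With $b$ bits, split the symbols into $K=\lceil N/(2^b-1)\rceil$ groups and publicly choose one at random. Report the symbol if it is in that group, and a blank otherwise. Multiply the decoding matrix by $K$. This preserves the mean and multiplies the second moment by $K\le C(1+N/m)$.

For privacy, use the standard asymmetric unary encoding, which reports $N$ independent bits. The bit for the true symbol is one with probability $1/2$, and every other bit is one with probability $1/(e^\varepsilon+1)$. This channel is $\varepsilon$-private. For $\varepsilon\ge1$, the debiased true bit has variance at most $C$, and the others have variance at most $Ce^{-\varepsilon}$. Sum the decoding matrices weighted by the debiased bits. By independence, (4) and $\mathbb E|\xi_l|^2=r$, the second moment bounds again grow by at most $C(1+N/m)$.

In both cases this factor has the same order as the number of shifts in Appendix A. The rest of that proof is unchanged. ∎
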